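# Efficiency limits of a ride-sourcing market with a voluntary third-party integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A third-party integrator can pool the vehicles of competing ride-sourcing platforms, but it can neither compel them to join nor draw on public funds. We determine how much of the social optimum it can secure. The setting is the aggregate model of Zhou et al. (2020), with fixed fleets of arbitrary sizes, any continuous and strictly decreasing demand curve with finite surplus, and an integrator that knows demand and can commit to a rule. We construct a rule under which only full participation survives iterated strict dominance. It is self-financing in equilibrium, and its deficit elsewhere is arbitrarily small. Each platform still chooses its price, but that price is shown to only a random share of passengers. Whatever prices are chosen, ridership and welfare (before fixed fleet costs) reach at least a fraction $1-\Delta$ of their socially optimal levels, where $\Delta$ is an explicit function of fleet capacities. If pick-up time follows a power law with exponent at most one, $\Delta$ is at most the Herfindahl index. For every fleet configuration, no voluntary and self-financing integrator can guarantee more ridership. When the integrator also sets prices and fleets are equal, we find the exact worst-case welfare. Under constant returns to scale, this welfare result extends to arbitrary networks: the guarantee is about 92.4% with two equal platforms, and the loss with $I$ equal platforms is about $0.102/I$ for large $I$.

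## 1. Introduction

In many cities, several ride-sourcing platforms serve the same streets with separate fleets. Their rivalry holds fares down, but it also divides the idle vehicles into small pools and lengthens pick-ups. A merger would shorten pick-ups and end the rivalry.

*Platform-integration* promises to avoid this choice. A third party receives requests and sends the nearest vehicle of any participating platform, while the platforms remain separate firms. Zhou et al. (2020) introduced a model of this arrangement. Taking participation as given, they conclude that integration raises demand and welfare but may lower the platforms' profits.

The last finding raises a difficulty. A platform that dislikes the integrator's terms can keep its vehicles on its own app. Since its rivals have limited fleets, it will still find passengers and can charge them a mark-up. The integrator must match that income out of fares. Can it bring every platform in, and how close can it then come to the social optimum?

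We answer these questions for fixed fleets, platforms that decide independently whether to join, and an integrator that knows demand and can commit. Welfare is measured before fixed fleet costs. No curvature condition is placed on demand.

1. **Participation.** An explicit rule makes every platform join, by iterated strict dominance. It is self-financing in equilibrium, and its deficit at any other profile is arbitrarily small (Theorem 1). A variant implements every outcome whose revenue exceeds the sum of what the platforms can secure alone (Corollary 1).

2. **Ridership.** The rule leaves each platform free to choose its price, yet it delivers at least a fraction $1-\Delta$ of optimal ridership and welfare. For ridership, this is the best possible guarantee for every fleet configuration and pick-up time function in the model (Theorem 2). For large fleets with shares $s_i$,
$$\Delta\to\sum_i\left(1-\sqrt{1-s_i}\right)^2,$$
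which is about a quarter of the Herfindahl index when shares are small.

3. **Welfare.** If the integrator also sets prices, a second guarantee holds, and it is exact for equal fleets (Theorem 3). Under constant returns to scale, it extends to any number of origins, destinations, periods and passenger classes (Theorem 4). In that extension we show that full participation is an equilibrium, but not that it is the only one.

The idea behind the rule is as follows. When a platform withholds rides in an ordinary market, the price rises for all passengers, although the platform collects the increase only from its own. An integrator can give the platform the same income by showing its high price to a small sample of passengers and offering marginal social cost to everyone else.

Section 2 discusses earlier work. Section 3 presents the market and the rule. Section 4 states the results, Section 5 illustrates them numerically, and Section 6 concludes. Proofs are in the appendices.

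## 2. Literature review

The conflict between competition and market thickness in ride-sourcing is studied by Zha et al. (2016). Séjourné et al. (2018) quantify the rebalancing cost of fragmentation, Zhou, Yang and Ke (2022) bound the inefficiency of equilibrium among competing platforms, and Rosaia (2024) compares merger and interoperability empirically. Our closest predecessor is Zhou et al. (2020), with journal version Zhou et al. (2022). We use their market model but none of their theorems.

A second group of studies designs cooperation between platforms. Pandey et al. (2019) compare assignment protocols. Guo et al. (2022) propose trading, alliance and auction structures and evaluate them by simulation. Wang et al. (2023) show that the gains from integration are uneven. To our knowledge, this literature contains neither a guarantee relative to the social optimum under voluntary participation nor a bound on all voluntary integrators.

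Several of our ingredients come from economics. The profit from serving residual demand is the classical guarantee of a capacity-constrained seller (Levitan and Shubik, 1972; Kreps and Scheinkman, 1983). Offers that depend on who else accepts are used to lower outside options by Kamien et al. (1992), Jehiel et al. (1996) and Segal (1999). Dybvig and Spatt (1983) and Monderer and Tennenholtz (2004) select an equilibrium through promises that are not paid in equilibrium. Our participation argument is in this tradition, with the promises financed from fares up to an arbitrarily small bonus.

Welfare maximization under a revenue requirement goes back to Boiteux (1956), and the use of price lotteries follows Myerson (1981) and Bulow and Roberts (1989). Truncated constant-elasticity demand curves are familiar worst cases, for example in Guo and Shmaya (2019). For comparison with our bounds, quantity competition has no positive efficiency guarantee in general (Johari and Tsitsiklis, 2005). What is new here is the rule that ties a platform's exposure to its price, together with the matching upper and lower bounds.

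## 3. Market equilibrium and integration rule

### 3.1. Market without platform-integration

There are $I\ge2$ platforms with fleets $N_i>0$. Let $N=\sum_iN_i$ and $s_i=N_i/N$, and let $H=\sum_is_i^2$ be the Herfindahl index. The trip time is $T>0$ and the value of time is $\beta>0$. With $v$ idle vehicles, the pick-up time is $W(v)$. The inverse demand function $B$ gives the generalized cost at which a given number of passengers travel.

If platform $i$ charges fare $F_i$, serves $q_i$ passengers per unit time and has $v_i$ idle vehicles, then, as in Zhou et al. (2020),
$$B(Q)=F_i+\beta\big(T+W(v_i)\big),\qquad N_i=v_i+q_i\big(T+W(v_i)\big),\qquad Q=\sum_iq_i. \tag{1}$$
We call the realized demand $Q$ *ridership*.

**Assumption 1.** *$W$ is positive, convex, strictly decreasing and continuously differentiable on $(0,\infty)$, and $W(v)\to\infty$ as $v\to0$.*

**Assumption 2.** *$B$ is continuous and strictly decreasing on $(0,\infty)$ and integrable at zero, and $B(0+)>\beta(T+W(N))$.*

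The last inequality says that some rides are worth serving. We set $0\cdot B(0)=0$.

The *capacity* of a fleet of size $n$ is
$$K(n)=\max_{0<v\le n}\frac{n-v}{T+W(v)},\qquad K(0)=0.$$
For $0\le q\le K(n)$, let $v(q;n)$ be the largest root of $n=v+q(T+W(v))$. Any smaller root is a wild goose chase (Castillo et al., 2017), which serves the same passengers with longer pick-ups. The passengers' total time cost is
$$C(q;n)=\beta q\big(T+W(v(q;n))\big)=\beta\big(n-v(q;n)\big),\qquad C(0;0)=0. \tag{2}$$
We abbreviate
$$K_i=K(N_i),\quad K_{-i}=K(N-N_i),\quad K=K(N),\quad C_i(q)=C(q;N_i),\quad C(Q)=C(Q;N).$$

Platform $i$ chooses $q_i\in[0,K_i]$ and earns $q_iF_i=q_iB(Q)-C_i(q_i)$. The cost of operating the fixed fleets is the same in every outcome, so we omit it from profit and welfare throughout.

**Lemma 1.** *Under Assumption 1:*

*(a) $C(\cdot\,;n)$ is continuous and strictly convex, with $C(0;n)=0$ and $0\le C(q;n)\le\beta n$. Its derivative tends to infinity as $q\to K(n)$.*

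*(b) If $n_j>0$ and $0\le q_j\le K(n_j)$, then $\sum q_j\le K(\sum n_j)$ and $C(\sum q_j;\sum n_j)\le\sum C(q_j;n_j)$. The second inequality is strict if there are at least two fleets and $\sum q_j>0$.*

*(c) If $q\le K_i$ and $\lambda\ge K_i/K$, then $\lambda C(q/\lambda)\le C_i(q)$.*

*(d) $K(n)/n$ has a positive limit as $n\to\infty$. If $W(v)=Av^{-\kappa}$, then $K(\lambda n)\ge\lambda^{1+\kappa}K(n)$ for $0<\lambda\le1$.*

The proof is in **Appendix A**.

By part (b), a planner pools all vehicles. Define
$$U(Q)=\int_0^QB(z)\,dz,\qquad S(Q)=U(Q)-C(Q),\qquad \Pi(Q)=QB(Q)-C(Q).$$
The social optimum $Q^{so}\in(0,K)$ is the unique maximizer of $S$. Write $S^{so}=S(Q^{so})>0$ and $p=B(Q^{so})=C'(Q^{so})$.

### 3.2. Market with voluntary platform-integration

The integrator does not observe individual willingness to pay. It gives each potential passenger one *quote*, meaning a generalized cost, and it may randomize. The fare is the quote less the time cost.

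An *outcome* is a finitely supported distribution of a variable $z\ge0$ with $\mathbb E z\le K$. A passenger who draws $z$ is quoted $B(z)$, and $z=0$ means that no ride is offered. All rides are served from the pooled fleet, so
$$\text{ridership }Q=\mathbb Ez,\qquad \text{revenue}=\mathbb E[zB(z)]-C(Q),\qquad\text{welfare}=\mathbb E[U(z)]-C(Q). \tag{3}$$
This description covers uniform pricing, random discounts and random rationing. By Lemma 1(a) and (b), nothing is gained by randomizing over whole outcomes or by leaving some fleets unpooled.

Suppose that platform $i$ stays out and offers the generalized cost $B(q+K_{-i})$. Then $q+K_{-i}$ passengers find its offer acceptable, and all other vehicles together can carry at most $K_{-i}$ of them. Whatever the integrator does, the platform can therefore earn its *security level*
$$R_i=\max_{0\le q\le K_i}\big\{qB(q+K_{-i})-C_i(q)\big\}. \tag{4}$$

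**Definition 1.** *An outcome is sustainable if its revenue is at least $\sum_iR_i$.*

Any equilibrium outcome with voluntary participation and no subsidy is sustainable, whatever the commissions and side payments. An upper bound for sustainable outcomes thus applies to all such integrators.

### 3.3. The exposure rule

The integrator fixes a bonus $\varepsilon>0$ and a ceiling $\bar z\in[Q^{so},K]$. Each platform simultaneously chooses a quantity $q_i\in[0,K_i]$ and one of three statuses: *outsider*, *associate* or *partner*. Associates and partners are members. They sell only through the integrator, and their rides are served from their pooled fleet. Let $\mathcal P$ be the set of partners and $N_{\mathcal P}$ their total fleet.

**Case 1: some platform is an outsider.** Each non-partner sells its chosen quantity, for a total of $y=\sum_{j\notin\mathcal P}q_j$. On behalf of the partners, the integrator sells
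$$x=\min\{K(N_{\mathcal P}),\,(\bar z-y)^+\}.$$
The market clears at $B(x+y)$. An outsider $j$ earns $q_jB(x+y)-C_j(q_j)$, and an associate is paid the same expression plus $\varepsilon$. The partners divide $xB(x+y)-C(x;N_{\mathcal P})$, which may be negative, in proportion to their fleets.

**Case 2: all platforms are members.** For each $i$, let
$$z_i=\min\Big\{\bar z,\ q_i+\sum_{j\notin\mathcal P,\ j\ne i}q_j+K(N_{\mathcal P\setminus\{i\}})\Big\}. \tag{5}$$
Platform $i$ is paid $q_iB(z_i)-C_i(q_i)$, plus $\varepsilon$ if it is an associate or $2\varepsilon$ if it is a partner. Its price $B(z_i)$ is quoted to a random fraction
$$w_i=\begin{cases}q_i/z_i,&0<z_i<Q^{so},\\0,&\text{otherwise}\end{cases} \tag{6}$$
of potential passengers. We call $w_i$ its *exposure*. Everyone else is quoted $p$.

When all platforms are partners, $z_i=\min\{\bar z,q_i+K_{-i}\}$. Choosing a quantity then amounts to choosing a price. A price $B(z_i)$ above $p$ receives exposure $1-K_{-i}/z_i$, which falls as the price rises.

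With $\bar z=Q^{so}$, the integrator's own sales never push the generalized cost below $p$, even in Case 1. With $\bar z=K$, the ceiling has no effect.

## 4. Evaluating performance of voluntary platform-integration

Assumptions 1 and 2 are in force in Sections 4.1–4.3.

### 4.1. Participation and budget balance

We first show that the rule is feasible and attracts every platform.

**Theorem 1.** *The exposure rule has the following properties.*

*(a) In Case 2, the exposures sum to at most one. At every strategy profile, the integrator's revenue covers all payments other than bonuses, so its deficit is at most $2I\varepsilon$. For sufficiently small $\varepsilon$, it has a strict surplus whenever all platforms are partners.*

*(b) Three rounds of elimination of strictly dominated strategies leave only the profiles in which every platform is a partner and $q_i$ maximizes*
$$qB(\min\{\bar z,q+K_{-i}\})-C_i(q)\quad\text{over }[0,K_i]. \tag{7}$$
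*Every such profile is a Nash equilibrium. Platform $i$ receives at least $R_i+2\varepsilon$, with equality if $\bar z=K$.*

The proof is in **Appendix B**.

The two kinds of membership have different roles. An associate is protected against any loss from joining, so nobody stays out. Once nobody stays out, pledging a fleet as a partner costs nothing and earns a larger bonus. These pledges then limit what each platform can obtain by raising its price.

The same argument shows that sustainability is essentially the only constraint.

**Corollary 1.** *Take any outcome and any payments $t_i>R_i$ whose sum is at most its revenue. Some rule makes them the unique result of iterated strict dominance, with an arbitrarily small deficit at other profiles. Every sustainable outcome can be approximated arbitrarily well, in ridership and welfare, by outcomes of this kind.*

The proof is in **Appendix B**.

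This power can also be misused. A profit-seeking integrator can price the pooled fleet as a merged monopolist would, and leave each platform barely more than $R_i$. Keeping the platforms as separate firms does not by itself protect passengers.

### 4.2. Impacts on ridership

Define
$$\Delta=\sum_{i=1}^I\ \max_{0\le q\le K_i}\left(\frac{q}{q+K_{-i}}-\frac qK\right). \tag{8}$$
This number depends on the fleets, $T$ and $W$, but not on demand or the value of time. Our main result is that it is exactly the worst-case ridership loss under voluntary participation.

**Theorem 2.** *Fix any fleets, $T$, $\beta$ and $W$.*

*(a) For every $B$, and whatever quantities are chosen, the exposure rule with all platforms as partners gives*
$$\frac{\text{welfare}}{S^{so}}\ \ge\ \frac{Q}{Q^{so}}\ \ge\ 1-\Delta .$$

*(b) For every $\eta>0$, there is a $B$ for which every sustainable outcome has $Q\le(1-\Delta+\eta)Q^{so}$. This $B$ can be taken convex and continuously differentiable, with $zB(z)$ concave.*

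*(c) We have $\Delta\le\sum_i\big(1-\sqrt{K_{-i}/K}\big)^2$. If $W(v)=Av^{-\kappa}$ with $0<\kappa\le1$, then*
$$\Delta\le\sum_i\left(1-(1-s_i)^{(1+\kappa)/2}\right)^2\le H.$$
*For any $W$, as $N\to\infty$ with shares fixed, $\Delta\to\sum_i(1-\sqrt{1-s_i})^2$.*

The proof is in **Appendix C**.

To see where the square root comes from, suppose that platform $i$ prices above $p$. Let $u_i=1-z_i/Q^{so}$ be the share of optimal rides that its price deters among passengers who see it. The platform destroys a fraction $u_iw_i$ of optimal ridership, and the rule imposes
$$(1-u_i)(1-w_i)=K_{-i}/Q^{so}.$$
A high price is seen by few passengers, and a widely seen price deters few. The product $u_iw_i$ is largest when the two factors are equal.

Part (a) does not require partners to optimize, so it survives any collusion on prices among them. Part (b) holds even under the curvature conditions that Zhou et al. (2020) place on demand.

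The rule also improves on the non-integrated market in each individual instance.

**Proposition 1.** *Consider any pure Nash equilibrium without integration, with ridership $Q^{ne}$. At every profile of Theorem 1(b), each passenger is quoted at most $B(\min\{Q^{ne},Q^{so}\})$, and welfare is strictly higher than in that equilibrium.*

The proof is in **Appendix C**.

### 4.3. Impacts on social welfare

By Corollary 1, an integrator may instead pay the platforms just above their security levels and set all prices itself. To describe what this achieves, define, for $0\le\omega\le1$ and $0<\zeta\le1$,
$$L(\omega,\zeta)=\sup_{\mu>0}\frac{\mu\,(\omega-\zeta^{1/\mu})}{1+\mu\,(1-\zeta^{1/\mu})}\ \ge 0. \tag{9}$$
With $a_i=K_i/\sum_jK_j$, let
$$L_i=\sup_{0\le q\le K_i}L\left(\frac{q}{a_i(q+K_{-i})},\ \frac{q+K_{-i}}{K}\right),\qquad\Lambda=\sum_ia_iL_i. \tag{10}$$
Both arguments of $L$ are at most one by Lemma 1(b).

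**Theorem 3.** *Fix any fleets, $T$, $\beta$ and $W$.*

*(a) For every $B$, some sustainable outcome has welfare at least $(1-\Lambda)S^{so}$.*

*(b) If the fleets are equal, then for every $\eta>0$ there is a $B$ for which every sustainable outcome has welfare at most $(1-\Lambda+\eta)S^{so}$.*

The proof is in **Appendices D and E**.

Unlike those in Theorem 2(b), the demand curves used in part (b) are not convex. We do not claim that $\Lambda$ is exact for unequal fleets.

### 4.4. Networks with constant returns to scale

The welfare argument does not depend on there being one type of trip. Suppose that there are $m$ types, distinguished for example by origin, destination, period and value of time.

Let $Y\subset\mathbb R_+^m$ be the compact convex set of trip vectors that the whole fleet can serve, with $0\in Y$. Serving $y\in Y$ costs $C(y)$, where $C$ is continuous and convex and $C(0)=0$. A share $s$ of the fleet can serve exactly the vectors $sy$ with $y\in Y$, at cost $sC(y)$. This includes fluid network models with fixed travel and pick-up times and optimal repositioning of empty vehicles.

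Gross passenger benefit $U$ is continuous and strictly concave on $\mathbb R^m_+$ and continuously differentiable away from the origin, with $U(0)=0$. Inverse demand is $\nabla U$, so trip types may be substitutes or complements. Let $Q^{so}$ maximize $S=U-C$ on $Y$, and assume $S^{so}>0$. Outcomes are defined as in (3), with $z\cdot\nabla U(z)$ in place of $zB(z)$ and with $\mathbb Ez\in Y$.

If platform $i$ leaves, let the others simply continue to serve their share $(1-s_i)Q^{so}$ of the optimal plan. The most that platform $i$ can then earn is
$$\bar R_i=\max_{y\in Y}\ s_i\big\{y\cdot\nabla U\big((1-s_i)Q^{so}+s_iy\big)-C(y)\big\}.$$
Paying each platform $\bar R_i$ therefore makes full participation a Nash equilibrium. Define
$$\ell(s)=\sup_{0\le\omega\le1}L\left(\omega,\frac{1-s}{1-\omega s}\right),\qquad\gamma=\max_{0<t<1}\frac{(1-t)^2}{4\ln(1/t)}\approx0.1018 .$$

**Theorem 4.** *In this constant-returns model:*

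*(a) Some outcome has revenue at least $\sum_i\bar R_i$ and welfare at least $\big(1-\sum_is_i\ell(s_i)\big)S^{so}$.*

*(b) For equal shares, the guarantee $1-\ell(1/I)$ cannot be improved, even with one trip type and payments reduced to the security levels.*

*(c) $\ell(s)\le\gamma s/(1-s)$, and $\ell(s)/s\to\gamma$ as $s\to0$.*

The proof is in **Appendix E**.

For equal platforms, a complicated city thus has the same worst case as a single zone. No threat of a price war is needed here, since the remaining members leave their operations unchanged when a platform exits.

## 5. Numerical studies

The figures in this section are rounded evaluations of the formulas above. They are not used in any proof.

### 5.1. Experimental settings

We take the parameters of Zhou et al. (2020): $N=20{,}000$ vehicles, $T=0.4$ h, $W(v)=5/\sqrt v$ h and $\beta=120$ HKD/h. The fleet is divided equally among the platforms. Its pooled capacity is $K\approx35{,}170$ trips/h.

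### 5.2. Impacts of the number of platforms

**Table 1.** Best guarantees over all demand curves, as percentages of the social optimum.

| Number of platforms | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Ridership, parameters of Section 5.1 | 79.3 | 87.7 | 93.2 | 96.8 |
| Ridership, large-fleet limit | 82.8 | 89.9 | 94.4 | 97.4 |
| Welfare, constant returns, any network | 92.4 | 95.7 | 97.7 | 98.9 |

The large-fleet ridership loss is $(\sqrt I-\sqrt{I-1})^2\approx1/(4I)$. On the demand curve that produces this loss, with negligible time costs, symmetric quantity competition loses $1/I$.

### 5.3. Exponential demand

A particular market can do much better than the worst case. For the demand curve $Q=10^5\exp(-0.013B)$ of Zhou et al. (2020), the optimum serves about 33,300 trips/h and collects 0.905 million HKD/h.

With three platforms, the security levels total 0.77 million HKD/h, so Corollary 1 implements the social optimum itself. With two platforms, they total 0.967 million HKD/h. A uniform price that raises this sum serves about 97% of optimal ridership. The exposure rule, which leaves pricing to the two platforms, serves about 87%.

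## 6. Conclusions

We have studied an integrator that must attract platforms with fixed fleets and pay them out of fares. There are three main findings.

First, an integrator that can commit is limited essentially only by the platforms' security levels. Second, showing each platform's price to a suitably small share of passengers attains the best possible worst-case ridership. Under a power law for pick-up time with exponent at most one, the loss is at most the Herfindahl index. Third, the worst-case welfare with equal fleets is given by an exact formula, which carries over to general networks under constant returns to scale.

These results have limits. Joining is individually optimal, but the platforms may all earn less than they would with no integrator, and a binding joint boycott is not ruled out. Passengers must be unable to redraw their quotes. Finally, Corollary 1 shows that an integrator able to approach the optimum can also reproduce a monopoly, so its objective matters.

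Three questions remain open: (1) the exact welfare guarantee for unequal fleets; (2) networks in which pick-up times depend on local vehicle density; and (3) fleet investment that anticipates the integrator's rule.

## Appendix A. Proof of Lemma 1

Let $f(v;n)=(n-v)/(T+W(v))$. This function is continuous on $(0,n]$, vanishes at $n$, and tends to zero as $v\to0$. For $q\ge0$, the intermediate value theorem gives
$$f(v;n)\ge q\quad\Longrightarrow\quad q\le K(n)\ \text{ and }\ v(q;n)\ge v, \tag{11}$$
with $v(q;n)>v$ if $f(v;n)>q$.

**(a)** Let $v_0$ be the largest maximizer of $f(\cdot\,;n)$. It is interior, so $1+K(n)W'(v_0)=0$.

Take $v\in(v_0,n]$ and $q=f(v;n)<K(n)$. The convex function $u\mapsto u+q(T+W(u))$ is below $n$ at $v_0$ and equals $n$ at $v$. Hence $1+qW'(v)>0$, and
$$\partial_vf(v;n)=-\frac{1+qW'(v)}{T+W(v)}<0.$$
Thus $v(\cdot\,;n)$ is the continuous decreasing inverse of $f$ on $[v_0,n]$. By (2),
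$$\partial_qC(q;n)=\frac{\beta(T+W(v))}{1+qW'(v)},\qquad v=v(q;n).$$
As $q$ rises to $K(n)$, the numerator increases strictly and the denominator decreases to zero. The bounds on $C$ follow from (2).

**(b)** Put $v_j=v(q_j;n_j)$ and $V=\sum v_j$. Since $W(V)\le W(v_j)$,
$$V+\Big(\sum q_j\Big)(T+W(V))\le\sum n_j,$$
strictly under the stated condition. Apply (11) and (2).

**(c)** Assume $q>0$, and let $v=v(q;N_i)$. Let $u$ be the largest maximizer of $f(\cdot\,;N)$. We claim that $v(q/\lambda;N)\ge v$. This is immediate if $u\ge v$. If $u<v$, then $\frac{N-v}{N-u}\ge\frac{N_i-v}{N_i-u}$, so
$$\frac{f(v;N)}{K}=\frac{f(v;N)}{f(u;N)}\ge\frac{f(v;N_i)}{f(u;N_i)}\ge\frac q{K_i}.$$
Hence $f(v;N)\ge q/\lambda$, and (11) proves the claim. It follows that $\lambda C(q/\lambda)\le\beta q(T+W(v))=C_i(q)$.

**(d)** We have $K(n)/n\le1/(T+W(\infty))$, and taking $v=\sqrt n$ shows that this is the limit. For the power law,
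$$f(\lambda v;\lambda n)=\frac{\lambda(n-v)}{T+\lambda^{-\kappa}W(v)}\ge\lambda^{1+\kappa}f(v;n).\qquad∎$$

## Appendix B. Proofs of Theorem 1 and Corollary 1

**Theorem 1(a).** In Case 1, the payments before bonuses equal the revenue that the members' rides would yield if each associate and the group of partners operated separately. By Lemma 1(b), the pooled fleet can serve these rides and yields at least as much.

In Case 2, let $X=\sum_jq_j$ and $J=\{i:0<z_i<Q^{so}\}$. For $i\in J$, the ceiling in (5) does not bind, so Lemma 1(b) gives $z_i\ge X$. Therefore $\sum_iw_i\le1$.

Let $\Psi(x)=px-C(x)$. It is concave and is maximized at $Q^{so}$. If $J$ is empty, then $Q=Q^{so}$. Otherwise every value of $z$ in the outcome lies in $[X,Q^{so}]$, and so does $Q$. In both cases $\Psi(Q)\ge\Psi(X)$.

The revenue equals
$$\sum_{i\in J}q_i\big(B(z_i)-p\big)+\Psi(Q).$$
For $i\notin J$, either $q_i=0$ or $B(z_i)\le p$. The payments before bonuses are thus at most
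$$\sum_{i\in J}q_i\big(B(z_i)-p\big)+pX-\sum_iC_i(q_i).$$
The surplus before bonuses is consequently at least
$$\big[\Psi(Q)-\Psi(X)\big]+\Big[\sum_iC_i(q_i)-C(X)\Big]. \tag{12}$$
Both brackets are nonnegative. The second is positive if $X>0$. If $X=0$, the first equals $\Psi(Q^{so})>0$.

When all platforms are partners,
$$1-\frac Q{Q^{so}}=\sum_i\left(\frac{q_i}{q_i+K_{-i}}-\frac{q_i}{Q^{so}}\right)^+. \tag{13}$$
Then (12) is continuous and positive on the compact set $\prod_i[0,K_i]$. Its minimum exceeds $2I\varepsilon$ for small $\varepsilon$.

**Theorem 1(b).** *Round 1.* Compare being an outsider with being an associate at the same $q_i$. If another platform is an outsider, $x$ and $y$ are unchanged and joining gains $\varepsilon$. Otherwise platform $i$, as an outsider, faces total ridership
$$x+y\ge\min\{\bar z,\,y+K(N_{\mathcal P})\}.$$
The right side is its $z_i$ as an associate. Since $B$ decreases, joining gains at least $\varepsilon$. All outsider strategies are therefore strictly dominated.

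*Round 2.* Only Case 2 remains. The value $z_i$ in (5) does not depend on the status of platform $i$. Becoming a partner at the same $q_i$ thus gains exactly $\varepsilon$.

*Round 3.* All platforms are now partners, and the payoff of platform $i$ is (7) plus $2\varepsilon$. It is continuous in $q_i$ and independent of the other quantities. A maximizer exists and strictly dominates every non-maximizer.

The same three comparisons show that no deviation from a remaining profile is profitable. Finally, (7) is at least the objective in (4), and the two agree when $\bar z=K$ because $K_i+K_{-i}\le K$. ∎

**Corollary 1.** Use the exposure rule with $\bar z=K$ and $\varepsilon<\min_i(t_i-R_i)$, with one change: if all platforms are partners, carry out the target outcome and pay $t_i$. Round 1 is unaffected. Round 2 changes only when all rivals of platform $i$ are partners. In that case an associate earns at most $R_i+\varepsilon<t_i$, so partnership is still strictly better. The deficit at other profiles is at most $2I\varepsilon$.

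For the last statement, Theorem 1 supplies an outcome with revenue strictly above $\sum_iR_i$. Mix a small amount of it into the given sustainable outcome. Revenue in (3) is concave in the distribution, so the mixture also has revenue strictly above $\sum_iR_i$. Ridership and welfare are continuous in the mixing weight. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 1

**Theorem 2(a).** The ridership bound follows from (13) and $Q^{so}\le K$. Every value of $z$ in the outcome lies in $[0,Q^{so}]$, where concavity and $S(0)=0$ give $S(z)\ge(z/Q^{so})S^{so}$. By convexity of $C$,
$$\text{welfare}\ge\mathbb E\,S(z)\ge(Q/Q^{so})S^{so}.$$

**Theorem 2(b).** Let $\delta=\min_iK_{-i}$. For large $b$, define
$$B(z)=\begin{cases}b\,(K/z-1),&z\ge\delta,\\ b\,\big(K(2\delta-z)/\delta^2-1\big),&0<z<\delta.\end{cases}$$
The second piece is the tangent to the first at $\delta$. Hence $B$ is convex and continuously differentiable, and it satisfies Assumption 2. The function $zB(z)$ is a concave quadratic joined smoothly to the line $b(K-z)$. It is therefore concave, and $zB(z)\le b(K-z)$ for all $z\ge0$.

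Every outcome thus has revenue at most $b(K-Q)$. On the other hand, (4), (8) and $C_i\le\beta N_i$ give
$$\sum_iR_i\ge bK\Delta-\beta N.$$
Sustainability therefore requires
$$Q\le(1-\Delta)K+\beta N/b.$$
For each fixed $z\in(0,K)$, we have $B(z)>C'(z)$ when $b$ is large. Hence $Q^{so}\to K$ as $b\to\infty$, which proves the claim.

**Theorem 2(c).** Without the constraint $q\le K_i$, the $i$th maximum in (8) is attained at $q=\sqrt{KK_{-i}}-K_{-i}$ and equals $(1-\sqrt{K_{-i}/K})^2$. For the power law, Lemma 1(d) gives
$$K_{-i}/K\ge(1-s_i)^{1+\kappa}\ge(1-s_i)^2.$$
As $N\to\infty$, the same lemma gives $K_i/K\to s_i$ and $K_{-i}/K\to1-s_i$. Since $\sqrt{1-s_i}-(1-s_i)<s_i$, the constraint is eventually slack. ∎

**Proposition 1.** At a non-integrated equilibrium, $q_j^{ne}<K_j$ for every $j$. Indeed, a small reduction from capacity does not lower the price, and by Lemma 1(a) it saves time cost at an unbounded rate. Fix $i$, and put $x=Q^{ne}-q_i^{ne}$ and $x'=K_{-i}$. Then $x<x'$ by Lemma 1(b).

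Suppose that $z_i<\min\{Q^{ne},Q^{so}\}$. Then $z_i=q_i+x'$. The objective (7) is everywhere at least that in (4), with equality at $q_i$, so $q_i$ also solves (4).

The quantities $z_i-x$ and $Q^{ne}-x'$ lie between $q_i$ and $q_i^{ne}$, and their sum is $q_i+q_i^{ne}$. Against rival output $x$, the choice $q_i^{ne}$ is at least as good as $z_i-x$. Against $x'$, the choice $q_i$ is at least as good as $Q^{ne}-x'$. Adding these inequalities and using convexity of $C_i$ gives
$$(x'-x)\big(B(Q^{ne})-B(z_i)\big)\ge C_i(q_i)+C_i(q_i^{ne})-C_i(z_i-x)-C_i(Q^{ne}-x')\ge0.$$
The left side is negative, which is a contradiction.

Thus every value of $z$ in the outcome lies between $\min\{Q^{ne},Q^{so}\}$ and $Q^{so}$, and welfare is at least $\mathbb ES(z)\ge S(Q^{ne})$. If $Q^{ne}>0$, then $S(Q^{ne})$ strictly exceeds non-integrated welfare by Lemma 1(b). If $Q^{ne}=0$, the conclusion holds because every value of $z$ is positive, so that $\mathbb ES(z)>0$. ∎

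## Appendix D. A trade-off between revenue and welfare

The next lemma bounds the welfare cost of raising a given fraction of the revenue available at some price vector. It applies both to Section 4.4 and, with $Y=[0,K]$, to Section 4.3.

Let $\Pi(z)=z\cdot\nabla U(z)-C(z)$, with $\Pi(0)=0$. This function is continuous on $Y$, including at the origin, because $U(2z)-U(z)\le z\cdot\nabla U(z)\le U(z)$.

**Lemma 2.** *Fix $z_0\in Y\setminus\{0\}$. Let $g=\nabla U(z_0)$ and $\pi(z)=g\cdot z-C(z)$. Suppose that $P=\pi(z_0)>0$ and that $\zeta\pi(Q^{so})\le P$ for some $\zeta\in(0,1]$. Then, for every $\omega\in[0,1]$, there is a finitely supported distribution on $Y$ with*
$$\mathbb E\,\Pi\ge\omega P,\qquad\mathbb E\,S\ge\big(1-L(\omega,\zeta)\big)S^{so}.$$

**Proof.** The pairs $(\mathbb ES,\mathbb E\Pi)$ form the convex hull of a compact subset of the plane, which is compact. Let $V$ be the largest $\mathbb ES$ subject to $\mathbb E\Pi\ge\omega P$.

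Assume first that $\omega<1$. Since $\Pi(z_0)=P$, the constraint is strictly feasible. There is therefore a Lagrange multiplier $\mu\ge0$ with
$$S(z)+\mu\Pi(z)\le M:=V+\mu\omega P\qquad\text{for all }z\in Y. \tag{14}$$
If $\mu=0$, then $V=S^{so}$ and we are done. Assume $\mu>0$.

*Step 1: a path from the optimum to $z_0$.* For $\theta\in[0,1]$, let
$$\phi(\theta)=\max_{z\in Y}\{S(z)-\theta\pi(z)\},$$
and let $z_\theta^*$ be a maximizer. The function $\phi$ is convex and Lipschitz, and $\phi'(\theta)=-\pi(z^*_\theta)$ wherever it is differentiable.

Write $z=z^*_\theta$ and compare it with $\lambda z$ for $0<\lambda<1$. Since $C(\lambda z)\le\lambda C(z)$,
$$U(z)-U(\lambda z)\ge(1-\lambda)\big[\theta\,g\cdot z+(1-\theta)C(z)\big].$$
Dividing by $1-\lambda$ and letting $\lambda\to1$ gives
$$\Pi(z^*_\theta)\ge\theta\,\pi(z^*_\theta). \tag{15}$$

*Step 2: a differential inequality.* By (14) and (15), $\phi-(1+\mu)\theta\phi'\le M$ almost everywhere. Hence $(M-\phi(\theta))\,\theta^{-1/(1+\mu)}$ is nonincreasing on $(0,1]$.

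By concavity, $z_0$ maximizes $U(z)-g\cdot z$, so $\phi(1)=S(z_0)-P\ge0$. Applying (14) at $z_0$ gives $M-\phi(1)\ge(1+\mu)P$. We conclude that
$$M\ge(1+\mu)P,\qquad M-\phi(\theta)\ge(1+\mu)P\,\theta^{1/(1+\mu)}. \tag{16}$$

*Step 3: comparison with the optimum.* By definition,
$$\phi(\theta)\ge S^{so}-\theta\pi(Q^{so})\ge S^{so}-\theta P/\zeta.$$
Taking $\theta=\zeta^{1+1/\mu}$ in (16) gives $M-S^{so}\ge\mu P\zeta^{1/\mu}$. Substituting $M=V+\mu\omega P$ here and in the first part of (16), we obtain
$$S^{so}-V\le\mu P(\omega-\zeta^{1/\mu}),\qquad V\ge P(1+\mu-\mu\omega)>0.$$
For $x\ge0$ and $V>0$, the ratio $x/(x+V)$ increases in $x$ and does not increase in $V$. With $x=S^{so}-V$, this yields
$$\frac{S^{so}-V}{S^{so}}\le\frac{\mu(\omega-\zeta^{1/\mu})}{1+\mu(1-\zeta^{1/\mu})}\le L(\omega,\zeta).$$

The case $\omega=1$ follows by letting $\omega\uparrow1$, using compactness and $L(\omega,\zeta)\le L(1,\zeta)$. ∎

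## Appendix E. Proofs of Theorems 3 and 4

**Theorem 3(a).** For each $i$, we find a distribution $\nu_i$ on $[0,K]$ with
$$a_i\,\mathbb E_{\nu_i}\Pi\ge R_i,\qquad\mathbb E_{\nu_i}S\ge(1-L_i)S^{so}. \tag{17}$$
By convexity of $C$, the revenue and welfare of an outcome are at least $\mathbb E\Pi$ and $\mathbb ES$. The mixture $\sum_ia_i\nu_i$ then proves the claim.

Let $q$ attain (4), and put $z_0=q+K_{-i}$. If $R_i=0$, the point mass at $Q^{so}$ satisfies (17). It also does so if $z_0\ge Q^{so}$, since Lemma 1(c) with $\lambda=a_i$ then gives
$$R_i\le pq-C_i(q)\le a_i\Psi(q/a_i)\le a_i\Psi(Q^{so})=a_i\Pi(Q^{so}).$$

Now assume $R_i>0$ and $z_0<Q^{so}$. Define $\pi$ and $P$ as in Lemma 2. Since $B(z_0)>p$, the concave function $\pi$ increases on $[0,Q^{so}]$. Let
$$\bar w=\frac{K_i}{K_i+K_{-i}},\qquad k=\frac{K_{-i}}K.$$
By Lemma 1(b), $K_i/K\le\bar w\le a_i$ and $1-k\ge K_i/K$. We also have $q/\bar w\le z_0$ and $kQ^{so}+q\le z_0$. Lemma 1(c) and concavity therefore give
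$$R_i\le\bar w\,\pi(q/\bar w)\le\bar wP$$
and
$$P\ge\pi(kQ^{so}+q)\ge k\,\pi(Q^{so})+(1-k)\,\pi\Big(\frac q{1-k}\Big)\ge k\,\pi(Q^{so})+R_i.$$

By the first chain, $P>0$ and $w=R_i/P$ lies in $(0,\bar w]$. Hence $w=\hat q/(\hat q+K_{-i})$ for some $\hat q\in(0,K_i]$. Set
$$\zeta=\frac{\hat q+K_{-i}}K=\frac k{1-w}.$$
The second chain says that $\zeta\pi(Q^{so})\le P$. Lemma 2 with $\omega=w/a_i$ now gives (17).

**Theorem 3(b).** Here $a_i=1/I$ and $\Lambda=L_1$. Fix $q\in[0,K_1]$ and $\mu>0$, and put
$$z_0=q+K_{-1},\qquad\omega=Iq/z_0,\qquad\zeta=z_0/K.$$
Define
$$h(z)=\min\{1,(z_0/z)^{1+1/\mu}\},\qquad B(z)=b\,h(z)-z.$$
For large $b$, this satisfies Assumption 2. Direct integration gives
$$\int_0^zh+\mu zh(z)\le(1+\mu)z_0\qquad(z\ge0),$$
with equality for $z\ge z_0$. Hence $U(z)+\mu zB(z)\le b(1+\mu)z_0$ for all $z\ge0$.

In what follows, $O(1)$ denotes a quantity bounded independently of $b$ and of the outcome. By (4), $R_i\ge bq-O(1)$. Every sustainable outcome thus has $\mathbb E[zB(z)]\ge b\omega z_0-O(1)$, and so
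$$\text{welfare}\le\mathbb E\,U(z)\le bz_0(1+\mu-\mu\omega)+O(1).$$
Meanwhile,
$$S^{so}\ge S(K)\ge bz_0\big(1+\mu(1-\zeta^{1/\mu})\big)-O(1).$$
As $b\to\infty$, the upper limit of the best sustainable welfare ratio is at most
$$1-\frac{\mu(\omega-\zeta^{1/\mu})}{1+\mu(1-\zeta^{1/\mu})}.$$
Choosing $q$ and $\mu$ near the suprema in (9) and (10) completes the proof. ∎

**Theorem 4(a).** As above, it suffices to find distributions $\nu_i$ on $Y$ with $s_i\mathbb E_{\nu_i}\Pi\ge\bar R_i$ and $\mathbb E_{\nu_i}S\ge(1-\ell(s_i))S^{so}$, and to mix them with weights $s_i$.

The argument for (15) at $\theta=0$ shows that $\Pi(Q^{so})\ge0$. If $\bar R_i=0$, the point mass at $Q^{so}$ therefore suffices.

Otherwise write $s=s_i$, let $y$ attain $\bar R_i$, and put $z_0=(1-s)Q^{so}+sy\ne0$. With $\pi$ and $P$ as in Lemma 2, we have $\bar R_i=s\pi(y)$. Concavity of $\pi$ and of $U$ give, respectively,
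$$P\ge(1-s)\pi(Q^{so})+\bar R_i,\qquad\pi(Q^{so})-P\ge S^{so}-S(z_0)\ge0.$$
Together these imply $0<\bar R_i\le sP$. Put $\omega=\bar R_i/(sP)$ and $\zeta=(1-s)/(1-\omega s)$. The first inequality becomes $\zeta\pi(Q^{so})\le P$, and Lemma 2 gives $\nu_i$.

**Theorem 4(b).** Take $Y=[0,1]$, $C=0$ and $s=1/I$. Given $\omega\in[0,1]$ and $\mu>0$, set $z_0=\zeta=(1-s)/(1-\omega s)$, and use $B(z)=bh(z)-z$ as in Theorem 3(b). For large $b$, we have $Q^{so}=1$. The rivals of a departing platform are then at capacity, so $\bar R_i$ is its security level.

The quantity $q=z_0-(1-s)=\omega sz_0$ is at most $s$, so it is feasible and earns $bq-O(1)$. The calculation in Theorem 3(b) now applies with $K=1$. Taking the suprema over $\omega$ and $\mu$ proves the claim.

**Theorem 4(c).** If $\omega=1$, then $\zeta=1$ and $L=0$. Otherwise put $t=\zeta^{1/\mu}\in(0,1)$, so that $\mu=\ln(1/\zeta)/\ln(1/t)$. We have
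$$\ln(1/\zeta)=\ln\Big(1+\frac{s(1-\omega)}{1-s}\Big)\le\frac{s(1-\omega)}{1-s}.$$
The denominator in (9) is at least one. Whenever the fraction in (9) is positive, it is therefore at most
$$\frac s{1-s}\cdot\frac{(1-\omega)(\omega-t)}{\ln(1/t)}\le\frac s{1-s}\cdot\frac{(1-t)^2}{4\ln(1/t)}\le\frac{\gamma s}{1-s}.$$
Conversely, fix the $t$ that attains $\gamma$ and take $\omega=(1+t)/2$. As $s\to0$, we have $\mu\sim s(1-\omega)/\ln(1/t)$, and the denominator tends to one. The fraction is then asymptotic to $\gamma s$. ∎
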